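\documentclass[aps,preprint,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vn}{\bm{n}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vone}{\bm{1}}
\newcommand{\vrho}{\bm{\rho}}
\newcommand{\vpi}{\bm{\pi}}
\newcommand{\Sd}{S^{\dagger}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Many-Step Lifting and the Mixing Time of Distributed ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fran\c ca and Bento showed that one step of distributed ADMM is a lifting of one step of Gradient Descent (GD), up to diagonal rescalings and negative entries, and they conjectured a square root speedup. On every weighted graph with $n$ vertices we remove the rescalings and extend the lifting to many steps: a long run of ADMM collapses, with small error in total variation, onto a much longer run of GD. If GD mixes in time $\HH$, the best such lifting mixes in a time between $c\sqrt{\HH}$ and $C\sqrt{\HH\log n}$. The barbell attains the lower bound and the two-dimensional torus attains the upper bound, so the conjecture fails for mixing times, although it holds for asymptotic rates. When GD is a Markov chain we also find the sharp asymptotic constant $1/\sqrt2$ in the upper bound, which no local linear algorithm can improve.
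\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A finite Markov chain with transition matrix $\hat M$ and stationary distribution $\hat{\vpi}$ is a \emph{lifting} \cite{CLP} of a smaller chain $(M,\vpi)$ if
\begin{equation}\label{eq:lifting}
\vpi=S^\top\hat{\vpi},\qquad D_{\vpi}M=S^\top D_{\hat{\vpi}}\hat M S .
\end{equation}
Here $S$ is the zero-one matrix of a map from the large state space onto the small one, and $D_{\vv}$ is the diagonal matrix with diagonal $\vv$. Liftings are useful because they can mix faster than the base chain. Mixing, however, is a property of high powers of $\hat M$, and \eqref{eq:lifting} describes only one step.

Let $\G=(\V,\E)$ be a connected simple graph with $n\ge2$ vertices, weights $q_e>0$ and weighted Laplacian $L$. We study the problem
\begin{equation}\label{eq:problem}
\min_{\vz\in\mathbb R^n}\ \frac12\sum_{e=(i,j)\in\E}q_e(z_i-z_j)^2 .
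\end{equation}
\emph{Gradient Descent} (GD) iterates the matrix $T_G=I-\alpha L$. For small $\alpha>0$ its powers converge to the averaging matrix $J=\vone\vone^\top/n$. The distributed over-relaxed \emph{Alternating Direction Method of Multipliers} (ADMM) iterates a matrix $T_A$ of size $2|\E|$. When it starts from $\vz^0$ with zero multipliers, its output is $\vz^t=K_t\vz^0$ for an $n\times n$ matrix $K_t$, the collapse of $T_A^t$.

We use the norm $\|X\|=\max_i\sum_j|X_{ij}|$ throughout. The \emph{mixing time} of ADMM is
\begin{equation}\label{eq:mixing}
\HH_A=\min\{t:\ \|K_{t'}-J\|\le1/2\ \text{ for all } t'\ge t\},
\end{equation}
and $\HH_G$ is defined in the same way from the powers of $T_G$. For a Markov chain this is the usual time to reach total variation distance $1/4$. For an algorithm it is the time after which the error at every node is at most $\frac12\|\vz^0\|_\infty$, whatever the input.

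Fran\c ca and Bento \cite[Theorem 4]{FB} proved that, under suitable conditions on the parameters, \eqref{eq:lifting} holds for the matrices $(I-D_A)^{-1}(T_A-D_A)$ and $(I-D_G)^{-1}(T_G-D_G)$, where $D_A$ and $D_G$ are auxiliary diagonal matrices. The first of these matrices has negative entries in general, and the theorem gives no bound on convergence. They conjectured such a bound in two forms,
\begin{equation}\label{eq:conj}
\HH_A^\star\le C\sqrt{\HH_G^\star}
\qquad\text{and}\qquad
1-\tau_A^\star\ge c\sqrt{1-\tau_G^\star},
\end{equation}
where $\tau$ is the asymptotic rate and a star denotes optimal tuning. In \cite{FB} the two forms are identified through $\HH\sim(1-\tau)^{-1}$. With the mixing time \eqref{eq:mixing} they are different statements.

Our goal is a lifting theorem strong enough to control mixing. We first show that every weighted graph has penalties for which $T_A$ itself lifts $T_G$ itself. These \emph{exact liftings} have a free parameter $\theta\in(0,1)$, besides the relaxation parameter $\gamma$. Our main result states that, for small $\theta$, each ADMM iteration is worth $1/\theta$ iterations of GD:
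\begin{equation}
\big\|K_t-T_G^{\lceil t/\theta\rceil}\big\|\le C\,\frac{\log n}{\gamma\theta t}
\qquad\text{when }\gamma\theta t\ge8\log n .
\end{equation}
We then prove that the best exact lifting satisfies
\begin{equation}\label{eq:main}
c\sqrt{\HH_G^\star}\ \le\ \HH_A^\star\ \le\ C\sqrt{\HH_G^\star\log n},
\end{equation}
that both bounds are attained, and that no choice of penalties removes the logarithm in general. The letters $c$ and $C$ always denote positive universal constants.

Section~\ref{sec:related} compares these results with earlier work. Section~\ref{sec:results} states the lifting theorems, Section~\ref{sec:sharp} deals with their sharpness, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Related Work}
\label{sec:related}

The closest results are those of Fran\c ca and Bento \cite{FB2,FB3}. For unit weights and a scalar penalty they computed the spectrum of $T_A$, tuned the parameters optimally, and proved the second inequality in \eqref{eq:conj}. Our formula \eqref{eq:roots} is the weighted analogue of their eigenvalue formula. A bound on the rate, combined with the comparison between the Euclidean and maximum norms, leads to a mixing time of order $\sqrt{\HH_G^\star}\log n$. The bound \eqref{eq:main} is smaller by a factor $\sqrt{\log n}$, and it is sharp.

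Chen, Lov\'asz and Pak \cite{CLP} showed that a non-negative lifting gains at most a square root, with a constant that depends on $\vpi$, and that it cannot overcome low conductance. Eberle and L\"orler \cite{EL} proved a square root limit for $L^2$ relaxation times of lifted diffusions. These results do not cover the total variation behavior of the signed matrix $T_A$.

Carne \cite{Carne} expanded the powers of a reversible chain in Chebyshev polynomials. Apers and Sarlette \cite{AS} truncated this expansion and used Szegedy's product of two reflections \cite{Szegedy} to fast-forward Markov chains on a quantum computer. In the norm used here, the truncation \cite[Lemma 3]{AS} simulates $H$ steps by a polynomial of degree $(1+o(1))\sqrt{H\log n}$. So the order in \eqref{eq:main} was known to be achievable by a polynomial designed for the purpose. We show that ADMM achieves it with fixed parameters, and that it mixes a Markov chain with the smaller, optimal constant $1/\sqrt2$.

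The collapsed ADMM iteration is a discrete damped wave equation. That damped waves approach the heat flow is known as the diffusion phenomenon; see \cite{ChillHaraux} for a Hilbert space estimate. To work in the maximum norm we use the optimal sector of $\ell^p$ contractivity of symmetric Markov semigroups, due to Liskevich and Perelmuter \cite{LP}; see also \cite{HKV}. Our torus example is a discrete counterpart of the unboundedness of wave propagators on $L^p$ \cite{Littman}.

\section{ADMM as a Many-Step Lifting of Gradient Descent}
\label{sec:results}

ADMM has one variable and one penalty $\rho_{e_i}>0$ for each pair $e_i=(e,i)$ with $i\in e\in\E$, and a relaxation parameter $\gamma\in(0,2)$. Let $S_{e_i,i}=1$, with all other entries of $S$ equal to zero. Let $Q$ be block diagonal with blocks $q_e\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, and put
\begin{equation}
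A=(I+D_{\vrho}^{-1}Q)^{-1},\qquad \Sd=(S^\top D_{\vrho}S)^{-1}S^\top D_{\vrho},\qquad B=S\Sd .
\end{equation}
By \cite[Theorem 1]{FB}, ADMM applied to \eqref{eq:problem} is the iteration
\begin{equation}\label{eq:TA}
\vn^{t+1}=T_A\vn^t,\qquad \vz^t=\Sd\vn^t,\qquad T_A=I-\gamma(A+B-2BA).
\end{equation}
Zero initial multipliers correspond to $\vn^0=S\vz^0$, so $K_t=\Sd T_A^tS$.

We call $(\vrho,\gamma)$ an \emph{exact lifting} if, for some $\alpha$, relation \eqref{eq:lifting} holds with $\hat M=T_A$, $M=T_G$, $\hat{\vpi}=\vrho/(\vone^\top\vrho)$ and $\vpi=\vone/n$.

Let $d_i=\sum_{e\ni i}q_e$, and let $\lambda_2$ and $\lambda_{\max}$ be the smallest and largest nonzero eigenvalues of $L$. The signless Laplacian $2D_{\bm d}-L$ is non-negative and irreducible. We write $\Lambda$ for its largest eigenvalue and $\vy>0$ for its Perron vector. Comparing quadratic forms gives
\begin{equation}\label{eq:Lambda}
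d_{\max}\le\lambda_{\max}\le\Lambda\le2d_{\max}.
\end{equation}

\begin{theorem}[Exact Lifting]\label{th:exact}
The pair $(\vrho,\gamma)$ is an exact lifting if and only if there are $h,m>0$ such that
\begin{equation}\label{eq:exact}
\frac1{\rho_{e_i}}+\frac1{\rho_{e_j}}=\frac1{hq_e}\quad\text{for all }e=(i,j)\in\E,
\qquad
\sum_{e\ni i}\rho_{e_i}=hm\quad\text{for all }i\in\V .
\end{equation}
In that case $\alpha=\gamma/\big((1+h)m\big)$ and $m\ge\Lambda$. For every $h>0$ there is exactly one solution with $m=\Lambda$, namely
\begin{equation}\label{eq:perron}
\rho_{e_i}=hq_e\,(1+y_j/y_i).
\end{equation}
\end{theorem}

For an exact lifting we put $\theta=h/(1+h)$, and $\alpha$ denotes the step size in Theorem~\ref{th:exact}.

\begin{theorem}[Many-Step Lifting]\label{th:many}
Consider an exact lifting with $h\le1/2$ and $\gamma\le2-h$. If $\gamma\theta t\ge8\log n$, then
\begin{equation}\label{eq:many}
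\big\|K_t-T_G^{\lceil t/\theta\rceil}\big\|+\big\|K_t-e^{-\alpha tL/\theta}\big\|\le C\,\frac{\log n}{\gamma\theta t}.
\end{equation}
\end{theorem}

The matrix $e^{-\alpha tL/\theta}$ is stochastic. Hence the negative entries in any row of $K_t$ have total size at most $C\log n/(\gamma\theta t)$. The collapsed iteration is thus close to a Markov matrix after a time that depends on the graph only through $\log n$, which may be long before it mixes.

Let $\HH_G^\star$ be the minimum of $\HH_G$ over all step sizes, and let $\HH_A^\star$ be the minimum of $\HH_A$ over all exact liftings.

\begin{theorem}[Mixing Time of ADMM]\label{th:mixing}
Every weighted graph satisfies \eqref{eq:main}. The upper bound is achieved by penalties of the form \eqref{eq:perron}.
\end{theorem}

The same penalties give the rate form of \eqref{eq:conj} for arbitrary weights. Here $\tau$ is the largest modulus of an eigenvalue other than $1$.

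\begin{proposition}[Asymptotic Rate]\label{pr:rate}
The penalties \eqref{eq:perron} with $h=\frac12\sqrt{1-\tau_G^\star}$ and $\gamma=3/2$ give $1-\tau_A\ge\frac14\sqrt{1-\tau_G^\star}$.
\end{proposition}

\paragraph*{\bf Regular Graphs.}
On a $d$-regular graph with unit weights, every constant penalty $\vrho=\rho\vone$ is an exact lifting, with $h=\rho/2$ and $m=\Lambda=2d$. By Theorem~\ref{th:many}, one iteration of ordinary ADMM with a small penalty is worth $1+2/\rho$ iterations of GD with step size $\gamma/(d(2+\rho))$.

\paragraph*{\bf Star Graph.}
On the star with unit weights we have $\Lambda=n$. Formula \eqref{eq:perron} puts the penalty $hn$ at the leaf end of each edge and $hn/(n-1)$ at the central end. The asymmetry compensates for the unequal degrees, so that ADMM converges to the same average as GD.

\section{Sharpness}
\label{sec:sharp}

The barbell and the torus are two of the three families on which \eqref{eq:conj} was tested numerically in \cite{FB}. In terms of mixing times they lie at opposite ends of \eqref{eq:main}.

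\begin{theorem}[Barbell and Torus]\label{th:examples}
Take unit weights and let $n\to\infty$.
\begin{enumerate}
\item[(a)] On two complete graphs of $n/2$ vertices joined by one edge, $\HH_A^\star=\Theta\big(\sqrt{\HH_G^\star}\big)$.
\item[(b)] On the $\sqrt n\times\sqrt n$ torus, $\HH_G^\star=\Theta(n)$ and $\HH_A^\star=\Theta\big(\sqrt{n\log n}\big)$.
\end{enumerate}
\end{theorem}

In particular, no scalar penalty and no $\gamma$ give the first inequality in \eqref{eq:conj} on the torus. The next theorem determines the leading constant in the upper bound and extends the obstruction to all penalties. Call a matrix $K$ \emph{$t$-local} if $K_{ij}=0$ whenever the graph distance between $i$ and $j$ exceeds $t$. For arbitrary $\vrho$ and $\gamma$ the matrix $K_t$ is $t$-local, because $B$ acts within vertices and $A$ acts within edges.

\begin{theorem}[Optimal Constant]\label{th:constant}
Consider a sequence of weighted graphs with $n\to\infty$, GD matrices $T_0=I-\alpha_0L$, and integers $H$, such that
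\begin{equation}\label{eq:seq}
H/\log n\to\infty,\qquad \sup_{j\ge H}\|T_0^j-J\|\to0 .
\end{equation}
Put $\kappa=1/2$ if all the matrices $T_0$ are stochastic, and $\kappa=1$ otherwise.
\begin{enumerate}
\item[(a)] Use the penalties \eqref{eq:perron} with $h=\frac12\sqrt{\log n/(\kappa H)}$ and $\gamma=2-h$. Then, for every $\delta>0$,
\begin{equation}
\sup\big\{\|K_t-J\|:\ t\ge(1+\delta)\sqrt{\kappa H\log n}\big\}\to0 .
\end{equation}
\item[(b)] There is such a sequence, with $\kappa=1/2$, on which every $t$-local matrix $K$ with $\|K-J\|\le1/2$ has $t\ge(1-o(1))\sqrt{\frac12H\log n}$.
\end{enumerate}
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

On every weighted graph, suitable penalties make ADMM an exact lifting of GD. The relation persists approximately over many steps, with time accelerated by the factor $1/\theta$. The square root speedup holds for asymptotic rates, while for mixing times the correct general bound is $\sqrt{\HH_G^\star\log n}$. In the worst case ADMM matches the best local linear algorithm, including the leading constant.

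Our mixing estimates concern the output $\vz^t$ from zero initial multipliers, and not the multipliers themselves. The lower bounds in Theorems~\ref{th:mixing} and~\ref{th:examples} concern exact liftings, whereas Theorem~\ref{th:constant}(b) covers all penalties. We do not know whether penalties that violate \eqref{eq:exact} can mix the torus in time $O(\sqrt n)$.

\appendix

\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{th:exact}}

The first equation in \eqref{eq:lifting} says that $S^\top D_{\vrho}S$ is a multiple of $I$. Given this, the second says that $\Sd T_AS=T_G$. Since $\Sd B=\Sd$, $BS=S$ and $\Sd S=I$, we have
\begin{equation}\label{eq:collapse}
\Sd T_AS=I-\gamma\,\Sd(I-A)S .
\end{equation}
Define $h_e$ by $1/(h_eq_e)=1/\rho_{e_i}+1/\rho_{e_j}$. The block of $D_{\vrho}^{-1}Q$ on the edge $e$ has rank one and trace $1/h_e$. Hence the block of $A$ has eigenvalues $1$ and $\theta_e=h_e/(1+h_e)$, and on this block $I-A=\theta_eD_{\vrho}^{-1}Q$. So $S^\top D_{\vrho}(I-A)S$ is the Laplacian with weights $\theta_eq_e$. It is a multiple of $L$ exactly when $h_e$ is constant. This proves the characterization \eqref{eq:exact}, and \eqref{eq:collapse} gives $\alpha=\gamma\theta/(hm)=\gamma/((1+h)m)$.

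By \eqref{eq:exact} and the Cauchy--Schwarz inequality,
\begin{equation}
hq_e(y_i+y_j)^2\le\rho_{e_i}y_i^2+\rho_{e_j}y_j^2 ,
\end{equation}
with equality exactly when $\rho_{e_i}y_i=\rho_{e_j}y_j$. Summing over the edges gives $h\Lambda\|\vy\|_2^2\le hm\|\vy\|_2^2$. Thus $m\ge\Lambda$, and equality forces \eqref{eq:perron}. Conversely, \eqref{eq:perron} satisfies the first condition in \eqref{eq:exact} identically, and the second condition with $m=\Lambda$ is the eigenvalue equation for $\vy$.

\subsection{The Collapsed Iteration}

Fix an exact lifting and write
\begin{equation}
\Delta=\frac{2L}m,\qquad \eta=\frac\gamma2,\qquad \beta=1-2\theta,\qquad N=\eta\theta t,\qquad \ell=\frac12\log n .
\end{equation}
By \eqref{eq:Lambda}, the spectrum of $\Delta$ lies in $[0,2]$ and $I-\Delta/2$ is stochastic. Since $\Delta$ is symmetric, every function $g$ satisfies
\begin{equation}\label{eq:crude}
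\|g(\Delta)\|\le\sqrt n\,\|g(\Delta)\|_{2\to2}\le e^{\ell}\sup_{[0,2]}|g| .
\end{equation}
Define polynomials in $x$ by
\begin{equation}\label{eq:rec}
G_0=1,\qquad G_1=1-(1-\theta)x,\qquad G_{k+2}=(1+\beta)(1-x)G_{k+1}-\beta G_k .
\end{equation}
Inside an expectation or a probability, $k$ is binomial with parameters $t$ and $\eta$. Put $F_t=\EE\,G_k$.

\begin{lemma}\label{lem:poly}
We have $K_t=F_t(\Delta)$ and $F_t(0)=1$. For $x\in[0,2]$,
\begin{equation}\label{eq:Gbounds}
|G_k(x)|\le1,\qquad |1-G_k(x)|\le x\min\{k^2,\ k\max(1,1/h)\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde A=2A-I$ and $U=(2S\Sd-I)\tilde A$. Then $T_A=(1-\eta)I+\eta U$, so $T_A^t=\EE\,U^k$. By the preceding proof, $\tilde A$ is diagonalizable with eigenvalues $1$ and $-\beta$, and
\begin{equation}
\tilde A^2=2\theta\tilde A+\beta I,\qquad \Sd\tilde AS=I-(1-\theta)\Delta .
\end{equation}
Since $\Sd U=\Sd\tilde A$, it follows that
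\begin{equation}\label{eq:U2}
\Sd U^2=2(\Sd\tilde AS)\Sd U-\Sd\tilde A^2=(1+\beta)(I-\Delta)\Sd U-\beta\Sd .
\end{equation}
Hence $\Sd U^kS=G_k(\Delta)$, and clearly $G_k(0)=1$.

For $x\in[0,2]$ the number $1-(1-\theta)x$ lies in $[-\beta,1]$. It is therefore the top left entry of a symmetric $2\times2$ matrix with eigenvalues $1$ and $-\beta$. Repeat the computation with this matrix as $\tilde A$, with $S=(1,0)^\top$ and with $\Sd=S^\top$. It shows that $G_k(x)$ is an entry of a power of a Euclidean contraction, so $|G_k(x)|\le1$. Finally,
\begin{equation}
G_{k+2}-G_{k+1}=\beta(G_{k+1}-G_k)-(1+\beta)xG_{k+1},\qquad G_1-G_0=-\tfrac12(1+\beta)x .
\end{equation}
By induction, $|G_{k+1}-G_k|$ is at most $(2k+1)x$, and also at most $x(1+\beta)/(1-|\beta|)=x\max(1,1/h)$. Summing proves \eqref{eq:Gbounds}.
\end{proof}

Now let $h\le1/2$, and write $\omega=1-x$ and $r=\sqrt{1-h^2}$. The characteristic roots of \eqref{eq:rec}, and their images under relaxation, are
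\begin{equation}\label{eq:roots}
\mu_\pm=\frac{\omega\pm\sqrt{\omega^2-r^2}}{1+h},\qquad \nu_\pm=1-\eta+\eta\mu_\pm .
\end{equation}
Solving the recurrence and taking expectations gives
\begin{equation}\label{eq:closed}
G_k=\frac{\mu_+^k+\mu_-^k}2+\theta\,\frac{\mu_+^k-\mu_-^k}{\mu_+-\mu_-},\qquad
F_t=\frac{\nu_+^t+\nu_-^t}2+\eta\theta\,\frac{\nu_+^t-\nu_-^t}{\nu_+-\nu_-},
\end{equation}
where the quotients are read as polynomials in the roots.

\begin{lemma}\label{lem:high}
If $h\le1/2$, $\gamma\le2-h$ and $h^2\le x\le2$, then $|\nu_\pm|\le1-\eta\theta$ and $|F_t(x)|\le(1+2N)e^{-N}$.
\end{lemma}

\begin{proof}
Here $-1\le\omega\le r^2\le r$. If $\omega\ge-r$, then $|\mu_\pm|=r/(1+h)\le1-\theta$, so $|\nu_\pm|\le1-\eta\theta$. Otherwise $\mu_\pm\in[-1,0]$ and $\nu_\pm\in[1-\gamma,1-\eta]$, and we use $\gamma-1\le1-h\le1-\eta\theta$. The bound on $F_t$ follows from \eqref{eq:closed}.
\end{proof}

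\subsection{Complex Step Sizes}

The central step is to write ADMM, up to a small error, as an average of implicit gradient steps with complex step sizes $e^{i\phi}/h$. For $k\ge1$ let $a_k=4^k/\binom{2k}k\le2\sqrt k$, and define
\begin{align}
w_k(\phi)&=\frac{a_k}\pi\sqrt{\frac h2}\;\frac{(1+h\cos\phi)^{k-1/2}}{(1+h)^k},\\
P_k(x)&=\frac12\int_{-\pi/2}^{\pi/2}w_k(\phi)\left[\frac{e^{-i\phi/2}}{(1+e^{i\phi}x/h)^{k}}+\frac{e^{i\phi/2}}{(1+e^{i\phi}x/h)^{k+1}}\right]d\phi .\label{eq:P}
\end{align}
Set $P_0=0$. The weight $w_k$ is even. Since $(1+h\cos\phi)/(1+h)=1-\theta(1-\cos\phi)$, for $h\le1/2$ and $|\phi|\le\pi/2$ we have
\begin{equation}\label{eq:weight}
0\le w_k(\phi)\le\sqrt{k\theta}\;e^{-k\theta(1-\cos\phi)} .
\end{equation}
In particular $|P_k(x)|\le C$ for $x\ge0$, so $\|P_k(\Delta)\|\le Ce^\ell$.

\begin{lemma}\label{lem:contour}
If $h\le1/2$ and $\gamma\le2-h$, then
\begin{equation}
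\|K_t-\EE\,P_k(\Delta)\|\le C(1+N)e^{\ell-N},\qquad |P_k(0)-1|\le C(1+k\theta)e^{-k\theta}.
\end{equation}
\end{lemma}

\begin{proof}
Let $k\ge1$, let $\mathcal T_k$ be the Chebyshev polynomial of the first kind, and put $\psi(\zeta)=(\zeta^2-r^2)/(2(\zeta-\omega))$. We start from the Schl\"afli-type integral
\begin{equation}\label{eq:schlafli}
r^k\mathcal T_k(\omega/r)=\frac{a_k}{2\pi i}\oint\psi(\zeta)^k\frac{d\zeta}{\sqrt{\zeta^2-r^2}} .
\end{equation}
The contour surrounds $\omega$ and the cut $[-r,r]$, and the square root behaves like $\zeta$ at infinity. To verify \eqref{eq:schlafli}, expand the integrand at infinity. The right side becomes
\begin{equation*}
\frac{a_k}{2^k}\sum_{j\le k/2}\binom{k-\frac12}j\binom{2k-2j-1}{k-2j}(-r^2)^j\omega^{k-2j}
=\frac k2\sum_{j\le k/2}\frac{(k-j-1)!}{j!\,(k-2j)!}(-r^2)^j(2\omega)^{k-2j},
\end{equation*}
which is the standard expansion of the left side. By \eqref{eq:closed}, $(1+h)^kG_k=\big(1+\frac hk\partial_\omega\big)\,r^k\mathcal T_k(\omega/r)$. Therefore
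\begin{equation}\label{eq:Gint}
G_k(x)=\frac{a_k(1-\theta)^k}{2\pi i}\oint\psi(\zeta)^k\Big(1+\frac h{\zeta-\omega}\Big)\frac{d\zeta}{\sqrt{\zeta^2-r^2}} .
\end{equation}
On the circle $\zeta=1+he^{i\phi}$, $|\phi|<\pi$, we have
\begin{equation}
\sqrt{\zeta^2-r^2}=e^{i\phi/2}\sqrt{2h(1+h\cos\phi)},\qquad
\psi(\zeta)=\frac{1+h\cos\phi}{1+e^{-i\phi}x/h}.
\end{equation}
After the substitution $\phi\mapsto-\phi$, the expression in \eqref{eq:Gint} integrated over the right half of this circle is exactly $P_k(x)$.

Whenever $x\ge0$ and $(x-h^2)\cos\phi\ge0$, we have $\re(1+e^{-i\phi}x/h)\ge1+h\cos\phi\ge1/2$. Hence $|\psi|\le1$ and $|h/(\zeta-\omega)|\le2$. A half circle on which this condition holds contributes at most $C\sqrt{kh}\,(1-\theta)^k$. In particular,
\begin{equation}\label{eq:Phigh}
|P_k(x)|\le C(1+k\theta)(1-\theta)^k\qquad\text{for }x\ge h^2 .
\end{equation}

Suppose next that $0\le x\le h^2$. The points $\omega$ and $r$ lie inside the circle. Shrink the contour in \eqref{eq:Gint} to the circle together with both sides of the segment $[-r,1-h]$. The left half circle is bounded as above. On the segment write $\zeta=1-h-u$ with $u\ge0$. Since $\omega\ge r^2$, we have $\omega-\zeta\ge u+h/2$ and
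\begin{equation}
|\psi|\le\frac{r^2-\zeta^2}{2(r^2-\zeta)}=1-\frac{u(u+2h)}{2(u+h-h^2)}\le e^{-u/2}.
\end{equation}
Also $|1+h/(\zeta-\omega)|\le1$ there, and
\begin{equation}
\int_{-r}^{1-h}\frac{|\psi|^k\,d\zeta}{\sqrt{r^2-\zeta^2}}
=\int_{-r}^{1-h}\frac{|\psi|^{k-1/2}\,d\zeta}{\sqrt{2(\omega-\zeta)}}
\le\int_0^\infty\frac{e^{-ku/4}}{\sqrt{2u}}\,du\le\frac C{\sqrt k}.
\end{equation}
Consequently,
\begin{equation}\label{eq:Plow}
|G_k(x)-P_k(x)|\le C(1+k\theta)(1-\theta)^k\qquad\text{for }0\le x\le h^2 .
\end{equation}

Both \eqref{eq:Phigh} and \eqref{eq:Plow} also hold for $k=0$. Taking $x=0$ in \eqref{eq:Plow} gives the second claim. For the first, note that $\EE\,(1+k\theta)(1-\theta)^k\le(1+N)e^{-N}$. Use \eqref{eq:Plow} for $x\le h^2$, and \eqref{eq:Phigh} with Lemma~\ref{lem:high} for $x\ge h^2$. This gives $|F_t-\EE P_k|\le C(1+N)e^{-N}$ on $[0,2]$, and \eqref{eq:crude} finishes the proof.
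\end{proof}

The next lemma bounds the cost of a complex step. Its first estimate follows from the sector theorem of \cite{LP,HKV}, and we include the short argument. The function $1-\cos\phi$ appears both there and in \eqref{eq:weight}, and this match gives the sharp constant in Theorem~\ref{th:constant}.

\begin{lemma}\label{lem:sector}
Let $Y(z)$ be $(I+zsL)^{-j}$ or $e^{-zsL}$, where $s>0$ and $j\ge0$ is an integer. For $z=|z|e^{i\phi}$ with $|\phi|\le\pi/2$,
\begin{gather}
\|Y(z)\|\le e^{\ell(1-\cos\phi)},\qquad \|Y'(1)\|\le C\sqrt\ell,\label{eq:sector}\\
\|Y(z)-Y(1)-(z-1)Y'(1)\|\le C\ell\,|z-1|^2e^{\ell(1-\cos\phi)} .\label{eq:taylor}
\end{gather}
\end{lemma}

\begin{proof}
If $\phi=0$, then $Y(z)$ is stochastic. Otherwise define $p\in[2,\infty)$ by $\cos\phi=1-2/p$, and let $g(\zeta)=\zeta|\zeta|^{p-2}$. The derivative of $g$ at $\zeta$ in a direction $w\in\mathbb C$ has the form $\frac p2|\zeta|^{p-2}w(1+\xi\cos\phi)$ with $|\xi|=1$. Since $\re\big(e^{i\phi}(1+\bar\xi\cos\phi)\big)\ge0$, integration along the segment from $v_j$ to $v_i$ gives
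\begin{equation}
\re\Big(e^{i\phi}(v_i-v_j)\,\overline{\big(g(v_i)-g(v_j)\big)}\Big)\ge0
\end{equation}
for every $\vv\in\mathbb C^n$. Multiply by $q_e$, sum over the edges, and use H\"older's inequality:
\begin{equation}
\|\vv\|_p^p\le\re\sum_i\big((I+zsL)\vv\big)_i\,\overline{g(v_i)}\le\|(I+zsL)\vv\|_p\|\vv\|_p^{p-1}.
\end{equation}
So the resolvent is a contraction on $\ell^p$. The same holds for its powers and, by taking a limit, for the exponential. Hence $\|Y(z)\|\le n^{1/p}=e^{\ell(1-\cos\phi)}$.

Let $\varrho=1/(4\sqrt\ell)<1/2$. On the disc $|z-1|\le\varrho$ we have $1-\cos\phi\le\sin^2\phi\le\varrho^2$, so $\|Y\|\le e^{1/16}$. Cauchy's estimate gives the bound on $Y'(1)$. Outside the open disc, \eqref{eq:taylor} follows from the triangle inequality. Inside, it follows from the maximum principle applied to the remainder divided by $(z-1)^2$.
\end{proof}

From now on $Y_j(z)=(I+z\Delta/h)^{-j}$. If $\Gamma_j$ is a sum of $j$ independent standard exponential variables, then
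\begin{equation}\label{eq:gamma}
Y_j(z)=\EE\,e^{-z\Gamma_j\Delta/h}\qquad\text{for }z>0 .
\end{equation}

\subsection{Proof of Theorem~\ref{th:many}}

The hypothesis is $N\ge8\ell$, and we must bound both errors by $C\ell/N$. By Lemma~\ref{lem:contour} we may replace $K_t$ by $\EE P_k(\Delta)$.

Suppose that $k\ge\eta t/2$, so that $k\theta\ge N/2\ge4\ell$. By \eqref{eq:weight},
\begin{equation}
\int_{-\pi/2}^{\pi/2}w_k(\phi)\,\phi^2e^{\ell(1-\cos\phi)}\,d\phi\le\frac CN .
\end{equation}
Since $w_k$ is even, $\int w_ke^{\pm i\phi/2}=P_k(0)$ and $\big|\int w_ke^{\pm i\phi/2}(e^{i\phi}-1)\big|\le C/N$. Moreover $|P_k(0)-1|\le C/N$. Inserting \eqref{eq:taylor} into \eqref{eq:P} therefore gives
\begin{equation}\label{eq:step1}
\big\|P_k(\Delta)-\tfrac12\big(Y_k(1)+Y_{k+1}(1)\big)\big\|\le C\ell/N .
\end{equation}
For smaller $k$ the left side is at most $Ce^\ell$. The Chernoff bound and $\theta\le1/3$ give $\PP(k<\eta t/2)\le e^{-\eta t/8}\le e^{-3N/8}$, so these $k$ contribute at most $Ce^{-N/4}$. Thus \eqref{eq:step1} holds in expectation.

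Let $Y(z)=e^{-z\eta t\Delta/h}=e^{-z\alpha tL/\theta}$. Let $\xi$ be an independent fair bit, and put $Z=\Gamma_{k+\xi}/(\eta t)$. By \eqref{eq:gamma}, $\EE\,\frac12(Y_k(1)+Y_{k+1}(1))=\EE\,Y(Z)$. Also
\begin{equation}
\EE(Z-1)=\frac1{2\eta t},\qquad \EE(Z-1)^2\le\frac{2\eta t+1}{(\eta t)^2}.
\end{equation}
Lemma~\ref{lem:sector} with $\phi=0$ gives $\|\EE\,Y(Z)-Y(1)\|\le C\ell/N$. This bounds the second term in \eqref{eq:many}.

For the first term let $H=\lceil t/\theta\rceil$ and $\tilde Y(z)=e^{-zH\alpha L}$. Lemma~\ref{lem:sector} gives $\|\tilde Y(1)-Y(1)\|\le C\ell/N$, so it remains to compare $\tilde Y(1)$ with $T_G^H$. We use analytic de-Poissonization \cite{JS}. Cauchy's formula for the coefficient of $\zeta^H$ in $e^{\zeta T_G}$ reads
\begin{equation}
T_G^H=\int_{-\pi}^\pi v(\phi)\,\tilde Y(e^{i\phi})\,d\phi,\qquad
v(\phi)=\frac{H!}{2\pi H^H}\,e^{He^{i\phi}-iH\phi}.
\end{equation}
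We have $\int v=\int ve^{i\phi}=1$, and Stirling's bound gives $|v(\phi)|\le\sqrt H\,e^{-H(1-\cos\phi)}$. Hence $T_G^H-\tilde Y(1)$ is the integral of $v$ against the remainder in \eqref{eq:taylor}. Since $H\ge N\ge8\ell$, the range $|\phi|\le\pi/2$ contributes at most $C\ell/H$.

In the remaining range, $\alpha\lambda_{\max}\le2(1-\theta)$ gives $\|\tilde Y(e^{i\phi})\|\le e^{\ell+2(1-\theta)H|\cos\phi|}$. This range thus contributes at most
\begin{equation}
C\sqrt H\big(e^{\ell-2\theta H}+\sqrt\ell\,e^{-H}\big).
\end{equation}
This is at most $C\ell/N$, because $\theta H\ge t\ge N\ge8\ell$ and $H\le2t^2$.

\subsection{Proof of Theorem~\ref{th:mixing}}

\paragraph*{Upper bound.}
Let $T_0=I-\alpha_0L$ have mixing time $H=\HH_G^\star$. Note that $H\ge1$, since $\|I-J\|\ge1$. The eigenvalues of $T_0^H-J$ have modulus at most $1/2$. With \eqref{eq:Lambda} and Bernoulli's inequality this gives
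\begin{equation}\label{eq:GDfacts}
\alpha_0\lambda_{\max}<2,\qquad \alpha_0\Lambda<4,\qquad H\ge\frac1{2\alpha_0\lambda_2}\ge\frac\Lambda{8\lambda_2}.
\end{equation}
In particular $\|T_0\|\le3$, and $V=I-\alpha_0L/4$ is stochastic. By submultiplicativity, $\|T_0^j-J\|$ is at most $1/8$ for $j\ge3H$. It is at most $3^{3H}$ for $j<3H$.

Both $V^j$ and $e^{-j\alpha_0L/4}$ have the form $\EE\,T_0^X$, where $X$ is binomial or Poisson with mean $j/4$. In both cases $\EE\,2^{-X}\le e^{-j/8}$. Hence, for $j\ge64H$,
\begin{equation}\label{eq:lazy}
\max\big\{\|V^j-J\|,\ \|e^{-j\alpha_0L/4}-J\|\big\}\le\tfrac18+6^{3H}e^{-8H}\le\tfrac14 .
\end{equation}
For the exponential, $j$ may be any real number in this range.

Suppose that $H\ge\log n$. Use \eqref{eq:perron} with $\gamma=1$ and $h=\frac12\sqrt{\log n/H}$. If $t\ge C_1\sqrt{H\log n}$, then $\theta t\ge\frac13C_1\log n$ and $\alpha t/\theta=t/(h\Lambda)\ge\frac12C_1\alpha_0H$. For a large universal $C_1$, Theorem~\ref{th:many} and \eqref{eq:lazy} give $\|K_t-J\|\le1/2$.

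Suppose that $H<\log n$. Use \eqref{eq:perron} with $h=1$ and $\gamma=\alpha_0\Lambda/4$. Then $I-\eta\Delta=V$, and $G_k=(1-x/2)(1-x)^{k-1}$ for $k\ge1$. Conditioning the binomial variable on the time of its first success gives
\begin{equation}
K_t=(1-\eta)^tI+\sum_{j=1}^t\eta(1-\eta)^{j-1}(I-\Delta/2)V^{t-j}.
\end{equation}
Thus $\|K_t-J\|\le\frac14+2(1-\eta)^{t-64H}$ for $t\ge64H$. By \eqref{eq:GDfacts}, $\eta H\ge1/16$. So $\HH_A\le CH\le C\sqrt{H\log n}$.

\paragraph*{Lower bound.}
Take any exact lifting and any $t$ with $\|K_t-J\|\le1/2$. Then $t\ge1$. The polynomial $F_t(x)=1+\sum_{j=1}^tf_jx^j$ is bounded by $1$ on $[0,2]$. V.~Markov's inequality \cite{Rivlin} states that the $j$th derivative of a polynomial of degree at most $t$, bounded by $1$ on an interval of length $2$, is bounded there by
\begin{equation}
\mathcal T_t^{(j)}(1)=\prod_{i=0}^{j-1}\frac{t^2-i^2}{2i+1}\le\frac{t^{2j}}{j!}.
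\end{equation}
Hence $|f_j|\le t^{2j}/(j!)^2$. Consider the stochastic matrix
\begin{equation}
\Psi=\prod_{i=1}^t\big(I+10t^2\Delta/i^2\big)^{-1}.
\end{equation}
For $s>0$ we have $\|\Delta(I+s\Delta)^{-1}\|=\|I-(I+s\Delta)^{-1}\|/s\le2/s$. Applying this to the first $j$ factors gives $\|\Delta^j\Psi\|\le(j!)^2/(5t^2)^j$. Therefore $\|(K_t-I)\Psi\|\le\sum_{j\ge1}5^{-j}=1/4$. The identity
\begin{equation}
\Psi-J=(K_t-J)(\Psi-J)-(K_t-I)\Psi
\end{equation}
now yields $\|\Psi-J\|\le1/2$.

We have $\Psi=\EE\,e^{-X\Delta}$, where $X$ is a sum of independent exponential variables and $\EE X\le17t^2$. Observe the Markov process with generator $-\Delta$ at the partial sums of independent copies of $X$. Each observation falls in a given set of at least $2n/5$ vertices with conditional probability at least $2/5-1/4$. By Wald's identity, the expected hitting time of such a set is at most $Ct^2$, from every starting vertex. The process is the chain $I-\Delta/2$ run at rate $2$, so a bound of the same form holds for that chain.

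Peres and Sousi \cite[Theorem 1.1]{PS} proved the following for each $a<1/2$. If $W$ is a finite irreducible reversible chain, the mixing time of $(I+W)/2$ is at most $C_a$ times the largest expected time for $W$ to hit a set of stationary mass at least $a$. With $a=2/5$, it follows that $I-\Delta/4$ mixes in $Ct^2$ steps. This matrix is GD with step size $1/(2m)$, so $\HH_G^\star\le Ct^2$.

\subsection{Proof of Proposition~\ref{pr:rate}}

Let $x_2=2\lambda_2/\Lambda$ be the smallest nonzero eigenvalue of $\Delta$. By \eqref{eq:Lambda}, $1-\tau_G^\star=2\lambda_2/(\lambda_2+\lambda_{\max})\le2x_2$. So $h^2\le x_2$, and also $h\le1/2$ and $\gamma\le2-h$.

Let $U\vv=\mu\vv$ with $\vv\ne0$. If $\Sd\vv=0$, then $\tilde A\vv=\mu(2B-I)\vv=-\mu\vv$, so $\mu\in\{-1,\beta\}$. Otherwise \eqref{eq:U2} shows that $\mu$ is one of the roots $\mu_\pm$ for an eigenvalue $x$ of $\Delta$. For $x=0$ these roots are $1$ and $\beta$, and for $x\ge x_2$ Lemma~\ref{lem:high} applies. In every case with $\mu\ne1$ we get $|1-\eta+\eta\mu|\le1-\eta\theta$. Finally, $\eta\theta\ge h/2$.

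\subsection{Proof of Theorem~\ref{th:examples}}

\paragraph*{Barbell.}
Here $n/2\le\Lambda\le n$. The test vector equal to $\pm1$ on the two halves gives $\lambda_2\le4/n$. Deleting the bridge shows that all later eigenvalues of $L$ are at least $n/2$. Take $m=\Lambda$, $\gamma=1$ and $h=\sqrt{x_2}\le4/n$, where $x_2=2\lambda_2/\Lambda$.

All eigenvalues of $\Delta$ other than $0$ and $x_2$ are at least $1$. For them $\re\mu_\pm\le0$ and $|\mu_\pm|\le1$, so $|\nu_\pm|^2\le1/2$. Let $\Pi$ be the spectral projection for $\lambda_2$. Since $\|e^{-L}-J-e^{-\lambda_2}\Pi\|\le\sqrt n\,e^{-n/2}$, we have $\|\Pi\|\le3$ for large $n$. By \eqref{eq:closed} and Lemma~\ref{lem:high},
\begin{equation}
\|K_t-J\|\le3(1+2N)e^{-N}+C\sqrt n\,(1+t)2^{-t/2}.
\end{equation}
This is at most $1/2$ for all $t\ge C/h$. By \eqref{eq:GDfacts}, $1/h\le2\sqrt{\HH_G^\star}$. Theorem~\ref{th:mixing} gives the matching lower bound.

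\paragraph*{Torus.}
Let $n=R^2$. The lazy random walk mixes in $O(R^2)$ steps \cite[Section 5.3]{LevinPeres}, and \eqref{eq:GDfacts} gives $\HH_G^\star\ge cR^2$. By Theorem~\ref{th:mixing}, only the lower bound on $\HH_A^\star$ remains. If it fails, then along a sequence $R\to\infty$ there are exact liftings and times $t=o(R\sqrt{\log R})$ with $\|K_t-J\|\le1/2$.

Put $\varepsilon=4\pi/(R\sqrt m)$ and $u=\varepsilon\eta t$. Since $m\ge8$, we have $\varepsilon=O(1/R)$ and $u=o(\sqrt{\log R})$. The eigenvalues of $\Delta$ are
\begin{equation}
x_{j,l}=\frac8m\Big(\sin^2\frac{\pi j}R+\sin^2\frac{\pi l}R\Big)
=\frac{\varepsilon^2}2(j^2+l^2)\Big(1+O\Big(\frac{j^2+l^2}{R^2}\Big)\Big).
\end{equation}
We have $x_{1,0}\le\varepsilon^2/2$ and $F_t(x_{1,0})\le1/2$. So \eqref{eq:Gbounds} gives $1\le u^2+\varepsilon u$ and $1\le\varepsilon u\max(1,1/h)$. For large $R$ it follows that
\begin{equation}\label{eq:weak}
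u\ge1/2,\qquad h\le\varepsilon u,\qquad h\eta t\le u^2=o(\log R).
\end{equation}
We show that so little damping leaves oscillations that make $\|K_t\|$ large.

Fix $l=\lceil R^{1/4}\rceil$ and $j_0=\lceil l^{2/3}\rceil$. The following estimates are uniform in $0\le j<j_0$. For $x=x_{j,l}$ we have $x=\Theta(\varepsilon^2l^2)$ and $h/\sqrt x=O(u/l)=o(1)$. So the roots \eqref{eq:roots} are complex conjugate, and
\begin{equation}
\mu_+=1-h+i\sqrt{2x}+O\big(x+h^2/\sqrt x\big).
\end{equation}
Moreover $\eta tx=O(u\varepsilon l^2)=o(1)$ and $\eta th^2/\sqrt x=O(u^3/l)=o(1)$. Hence
\begin{equation}
t\log\nu_+=-h\eta t+i\eta t\sqrt{2x}+o(1)=-h\eta t+i\chi_j+o(1),\qquad \chi_j=ul+\frac{uj^2}{2l},
\end{equation}
where the last step uses $ul^3/R^2+uj_0^4/l^3=o(1)$. The second term of $F_t$ in \eqref{eq:closed} is $O(h/\sqrt x)|\nu_+|^t$. Therefore
\begin{equation}\label{eq:wave}
F_t(x_{j,l})=e^{-h\eta t}\big(\cos\chi_j+o(1)\big).
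\end{equation}

Van der Corput's second derivative test \cite[Theorem 5.9]{Titchmarsh} gives, for $b>0$ and real $\vartheta$,
\begin{equation}
\Big|\sum_{0\le j<j_0}e^{i(bj^2+\vartheta j)}\Big|\le C\big(j_0\sqrt b+1/\sqrt b\big).
\end{equation}
For $b=u/l$ and for $b=u/(2l)$ this is $O(\sqrt l)=o(j_0)$. Let $\Sigma=\sum_{j<j_0}F_t(x_{j,l})e^{i\chi_j}$. From \eqref{eq:weak}, \eqref{eq:wave} and $2e^{i\chi}\cos\chi=1+e^{2i\chi}$ we get
\begin{equation}
|\Sigma|=e^{-h\eta t}\big(\tfrac12+o(1)\big)j_0=l^{2/3-o(1)}.
\end{equation}
On the other hand, by translation invariance,
\begin{equation}
F_t(x_{j,l})=\sum_{v\in(\mathbb Z/R\mathbb Z)^2}(K_t)_{0,v}\,e^{2\pi i(jv_1+lv_2)/R}.
\end{equation}
Summing first over $j$ gives $|\Sigma|\le C\sqrt l\,\|K_t\|$. Since $\|K_t\|\le3/2$, this is a contradiction.

\subsection{Proof of Theorem~\ref{th:constant}}

\paragraph*{Part (a).}
Let $s_0=2\kappa H$ and $t_0=\sqrt{\kappa H\log n}$. Then $t_0=hs_0=\ell/h$, while $h\to0$ and $\eta\to1$. Fix $\delta>0$. It suffices to prove $\|K_t-J\|\to0$ for an arbitrary sequence of times $t\ge(1+3\delta)t_0$.

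As in \eqref{eq:GDfacts}, eventually $\alpha_0\lambda_{\max}<2$. If $T_0$ is stochastic, then $\alpha_0d_{\max}\le1$. In both cases $\alpha_0\Lambda\le4\kappa$, so $s_0\Delta=s'L$ with $s'\ge\alpha_0H$. Also $\|T_0^j-J\|\le e^\ell$ for all $j$. A Poisson variable with mean at least $(1+\delta)H$ is smaller than $H$ with probability at most $e^{-c_\delta H}=o(e^{-\ell})$. Writing $e^{-s\Delta}$ as a Poisson average of powers of $T_0$, we obtain
\begin{equation}\label{eq:heat}
\sup_{s\ge(1+\delta)s_0}\|e^{-s\Delta}-J\|\to0 .
\end{equation}

Eventually $N\ge(1+2\delta)\ell$, so $\|K_t-\EE P_k(\Delta)\|\to0$ by Lemma~\ref{lem:contour}. The Chernoff bound gives $\PP(k<(1+2\delta)t_0)\le e^{-c_\delta t_0}=o(e^{-\ell})$. Since $\|P_k(\Delta)\|\le Ce^\ell$, it is enough to prove $\|P_k(\Delta)-J\|\to0$ for an arbitrary deterministic sequence $k\ge(1+2\delta)t_0$.

For such a sequence, eventually $k\theta\ge(1+\delta)\ell$, and so $P_k(0)\to1$. For $j=k$ or $j=k+1$, and for complex $u$ with $|u|\le\frac\pi2\sqrt{k\theta}$, define
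\begin{equation}
\Phi(u)=Y_j\big(e^{iu/\sqrt{k\theta}}\big)-J .
\end{equation}
This function is holomorphic, and \eqref{eq:sector} gives $\|\Phi(u)\|\le2e^{|u|^2/2}$. For fixed imaginary $u$, the number $z=e^{iu/\sqrt{k\theta}}$ is real and tends to $1$. Since $j\to\infty$ and $j/h\ge(1+2\delta)s_0$, we have $z\Gamma_j/h\ge(1+\delta)s_0$ with probability tending to one. By \eqref{eq:gamma} and \eqref{eq:heat}, $\|\Phi(u)\|\to0$.

The same conclusion holds at each fixed real point $u_0$. Indeed, compose $\Phi$ with a linear functional of norm one that attains $\|\Phi(u_0)\|$. The resulting scalar holomorphic functions are locally uniformly bounded and tend to zero on the imaginary axis. By Vitali's theorem they tend to zero at $u_0$.

Now write $P_k(\Delta)-P_k(0)J$ using \eqref{eq:P}, and substitute $\phi=u/\sqrt{k\theta}$. By \eqref{eq:weight} and \eqref{eq:sector}, each of the two integrands has norm at most
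\begin{equation}
e^{-k\theta(1-\cos\phi)}\|\Phi(u)\|\le2e^{-(k\theta-\ell)(1-\cos\phi)}\le2e^{-c_\delta u^2}.
\end{equation}
The left side tends to zero for each $u$, and dominated convergence completes the proof.

\paragraph*{Part (b).}
Fix $b\in(0,1)$, put $\sigma=1/(1+e^{-b})$, and let $R$ be a large integer. The graph has layers $0,\dots,R$, and layer $j$ has $n_j=\lceil Re^{bj}\rceil$ vertices. Join every vertex of layer $j$ to every vertex of layer $j+1$ by an edge of weight $\sigma Re^{bj}/(n_jn_{j+1})$, and take $T_0=I-L$.

Let $\xi_j=Re^{bj}/n_j\in[1-1/R,1]$. From layer $j$, the matrix $T_0$ moves up with probability $\sigma\xi_j$ and down with probability $(1-\sigma)\xi_j$. Moves beyond the end layers are suppressed, and the walk otherwise stays in place. In particular $T_0$ is stochastic. Once the walk has moved, it is uniform within its layer, given the history of the layers. The holding probabilities are bounded away from one. So, up to an error that vanishes as the time grows, the distance to stationarity is that of the layer index $X_k$.

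For $0<u<b$ let $\lambda=\sigma e^{-u}+(1-\sigma)e^u<1$. Then
\begin{equation}
\EE\big[e^{u(R-X_{k+1})}\,\big|\,X_k\big]\le(\lambda+1/R)\,e^{u(R-X_k)}+e^u .
\end{equation}
At time $k_0=\lceil uR/\log(1/\lambda)\rceil$, the quantity $\EE\,e^{u(R-X_{k_0})}$ is therefore bounded, uniformly in large $R$ and in the starting point. So the law of $R-X_{k_0}$ is tight.

As $R\to\infty$, the transition probabilities of $R-X$ converge to those of a fixed irreducible aperiodic chain on $\{0,1,\dots\}$ with stationary law $(1-e^{-b})e^{-bi}$. The stationary laws $n_{R-i}/n$ converge to this law too. By tightness and the convergence theorem for the limit chain, any prescribed distance to stationarity is reached a bounded number of steps after $k_0$. As $u\to0$ we have $\log(1/\lambda)/u\to2\sigma-1=\tanh(b/2)$. Choosing $u$ small, we conclude that for all large $R$,
\begin{equation}
\sup_{j\ge H}\|T_0^j-J\|\le b,\qquad\text{where }H=\Big\lceil\frac{(1+b)R}{\tanh(b/2)}\Big\rceil .
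\end{equation}

If $K$ is $t$-local, a row indexed by a vertex of layer $0$ vanishes on the layers above $t$. So $\|K-J\|$ is at least the fraction of vertices in these layers. This fraction exceeds $1/2$ unless $t\ge R-C_b$, where $C_b$ depends only on $b$. Finally, $\log n=(1+o(1))bR$ as $R\to\infty$.

Now let $b\to0$, with $R=R(b)$ growing fast enough. Then $H\sim2R/b$ and $\log n\sim bR$. Thus \eqref{eq:seq} holds, and $R-C_b\sim R\sim\sqrt{\frac12H\log n}$.

\begin{thebibliography}{99}

\bibitem{CLP} F.~Chen, L.~Lov\'asz and I.~Pak, \emph{Lifting Markov chains to speed up mixing}, Proc. 31st ACM STOC (1999), 275--281.

\bibitem{FB} G.~Fran\c ca and J.~Bento, \emph{Markov chain lifting and distributed ADMM}, arXiv:1703.03859 (2017).

\bibitem{FB2} G.~Fran\c ca and J.~Bento, \emph{How is distributed ADMM affected by network topology?}, arXiv:1710.00889 (2017).

\bibitem{FB3} G.~Fran\c ca and J.~Bento, \emph{Distributed optimization, averaging via ADMM, and network topology}, Proc. IEEE 108 (2020); arXiv:2009.02604.

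\bibitem{EL} A.~Eberle and F.~L\"orler, \emph{Non-reversible lifts of reversible diffusion processes and relaxation times}, Probab. Theory Related Fields (2024).

\bibitem{Carne} T.~K.~Carne, \emph{A transmutation formula for Markov chains}, Bull. Sci. Math. 109 (1985), 399--405.

\bibitem{AS} S.~Apers and A.~Sarlette, \emph{Quantum fast-forwarding: Markov chains and graph property testing}, arXiv:1804.02321 (2018).

\bibitem{Szegedy} M.~Szegedy, \emph{Quantum speed-up of Markov chain based algorithms}, Proc. 45th IEEE FOCS (2004), 32--41.

\bibitem{ChillHaraux} R.~Chill and A.~Haraux, \emph{An optimal estimate for the difference of solutions of two abstract evolution equations}, J. Differential Equations 193 (2003), 385--395.

\bibitem{LP} V.~A.~Liskevich and M.~A.~Perelmuter, \emph{Analyticity of submarkovian semigroups}, Proc. Amer. Math. Soc. 123 (1995), 1097--1104.

\bibitem{HKV} M.~Haase, P.~C.~Kunstmann and H.~Vogt, \emph{On the numerical range of generators of symmetric $L_\infty$-contractive semigroups}, arXiv:1603.08862 (2016).

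\bibitem{Littman} W.~Littman, \emph{The wave operator and $L_p$ norms}, J. Math. Mech. 12 (1963), 55--68.

\bibitem{JS} P.~Jacquet and W.~Szpankowski, \emph{Analytical depoissonization and its applications}, Theoret. Comput. Sci. 201 (1998), 1--62.

\bibitem{Rivlin} T.~J.~Rivlin, \emph{Chebyshev Polynomials}, 2nd ed., Wiley, 1990.

\bibitem{PS} Y.~Peres and P.~Sousi, \emph{Mixing times are hitting times of large sets}, J. Theoret. Probab. 28 (2015); arXiv:1108.0133.

\bibitem{LevinPeres} D.~A.~Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd ed., American Mathematical Society, 2017.

\bibitem{Titchmarsh} E.~C.~Titchmarsh, \emph{The Theory of the Riemann Zeta-Function}, 2nd ed., Oxford University Press, 1986.

\end{thebibliography}

\end{document}
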